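# Iterations or Work: Sharp Limits for Local Simplex Warm Starts on a Random Chain LP

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned starting bases save the simplex method a larger share of its iterations than of its time. Parker et al. (2026) find experimentally that the removed iterations are mostly cheap, and respond by training on measured cost. We determine how far such methods can go on their chain linear program (LP) with $m$ rows. The right-hand sides are i.i.d. and bounded below, with negative mean and a power-law tail of index $\alpha\in(1,2)$. Work is their count of nonzeros in the dual simplex's solve vectors. Predictors are local apart from a short global message, as fixed-size, finite-precision message-passing networks are. In this model the trade-off between pivots and work is asymptotically a straight line. No predictor beats it under any dual pricing rule, and fixed-radius predictors approach all of it under dual steepest edge (DSE). For suitable distributions, a predictor can remove 99% of the pivots, yet none can remove 1% of the work without *increasing* the pivot count. For DSE from dual-feasible starts, the largest speed-up in work has order $m^{\min\{1/(3\alpha),\,1/\alpha-1/2\}}$, and a start that ignores the data attains it.

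## 1 Introduction

A graph neural network (GNN) can often guess most of an optimal basis, and the simplex method then needs far fewer pivots (Fan et al., 2023; Lu & Yan, 2025). The running time falls by less. Parker et al. (2026) give two reasons. One is a theorem: on a chain LP, two hand-built starts with the same overlap with the optimum and the same pivot count differ in work by a factor $\Theta(\sqrt m)$. The other is a measurement: learned starts mostly skip cheap iterations. Their system therefore uses measured cost to decide, among other things, how many structural columns to admit. Their attempts to train the predictor itself on cost did not beat supervision.

These findings leave open whether a better predictor would remove the expensive iterations too. Two hand-built starts cannot settle this, because a predictor need not output either. We need a distribution of LPs and a bound that holds for all predictors at once.

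We obtain one by drawing the right-hand side of the same chain LP from a heavy-tailed law with negative mean. A rare large demand makes a long stretch of columns basic. Locally that stretch looks like any other, yet repairing such stretches accounts for nearly all the work. A local predictor can include their columns only by including similar columns everywhere, and each wrong inclusion costs a pivot.

**Contributions.** All results concern this random LP and solve-vector work.

- **An exact trade-off.** We find the frontier between pivots and work for local predictors (Theorem 1). The lower bound allows any training method, dual pricing rule or cost shifting, and it covers starts built by the triangular crash of Parker et al. under random tie-breaking.
- **A ceiling for training on cost.** For DSE from dual-feasible starts, we find the least work of any local predictor up to constant factors (Theorem 2). The formula for the exponent changes at $\alpha=4/3$.
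- **Sharp hypotheses.** The obstruction disappears if the variance is finite, or if the radius is much larger than $m^{1/\alpha}$ (Proposition 2).

## 2 Related work

**Learned initial bases and their cost.** The closest work is Parker et al. (2026). We take from them the chain LP, the work measure, the bases $B(S)$ and the cost of inserting a column. Their right-hand side is positive, so the optimal basis is fixed and no structural column ever leaves. Ours has both signs, so there is something to predict. Hall & McKinnon (2005) study the effect of sparse solve vectors on running time, and Forrest & Goldfarb (1992) develop DSE.

**Limits of local computation.** Lower bounds based on indistinguishable neighborhoods go back to Linial (1992). Kuhn et al. (2016) prove them for approximating covering LPs, and Loukas (2020) transfers distributed lower bounds to GNNs. Chen et al. (2023) show that GNNs can approximate optimal solutions of LPs of a given size. Rebeschini & Tatikonda (2015) use decay of correlation to localize the reoptimization of network flows. Our lower bounds concern the work a solver has left after the prediction, in a model where local prediction is almost perfectly accurate.

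**Heavy-tailed queues.** The optimum of the chain LP obeys the recursion of Lindley (1952). That a long busy period comes from one large arrival is a standard idea in queueing theory (see Zwart, 2001), and it guides our proofs.

## 3 Iteration savings limit work savings

### 3.1 The model

**The LP.** The chain LP is
$$\min\sum_{j=1}^{m+1}u_j\quad\text{subject to}\quad u_j-u_{j+1}-v_j=b_j\ \ (1\le j\le m),\qquad u,v\ge0 .$$
The $u_j$ are structural and the $v_j$ are slacks. We take the $b_j$ i.i.d. from a continuous law with
$$b_j\ge-1,\qquad \mathbb E b_j=-\mu<0,\qquad \mathbb P(b_j>y)\sim c_0y^{-\alpha},\qquad 1<\alpha<2. \tag{H}$$
An example is $b_j=\kappa\xi_j-1$, where $\mathbb P(\xi_j>y)=y^{-\alpha}$ for $y\ge1$ and $0<\kappa<1-1/\alpha$. Put
$$n=m^{1/\alpha},\qquad Q=\|b\|_2^2/\mu^2,\qquad \pi=\mathbb P(b_1+\dots+b_k<0\text{ for all }k\ge1).$$
The largest demand has order $n$, and $Q$ has order $n^2$. The limiting share of slacks in the optimal basis $B^\star$ is $\pi\in[\mu,1)$. "With high probability" (w.h.p.) and the symbols $O_P,\Omega_P,\Theta_P$ refer to $m\to\infty$.

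**Paths and work.** For a set $S$ of rows, $B(S)$ contains $u_j$ for $j\in S$ and $v_j$ for $j\notin S$. The cold start is $B(\emptyset)$.

A *dual path* is a sequence of basis exchanges ending at $B^\star$, subject to one condition. Until the first primal-feasible basis, each exchange removes a negative basic variable and brings in a column whose entry in that tableau row is negative. The start may be any basis and no ratio test is imposed, so every pricing rule and every shift or perturbation of the costs is allowed.

A pivot on row $j$ with entering column $a$ has solve vectors $\rho=B^{-\top}e_j$, $B^{-1}a$ and $B^{-1}\rho$. The work $K$ is their total number of nonzeros over the $N$ pivots. DSE picks the row with the largest *score*, its squared infeasibility divided by $\|\rho\|_2^2$, and applies the ratio test with the true costs.

**Predictors.** Extend the $b_j$ to all $j\in\mathbb Z$ and attach independent i.i.d. random labels $\omega_j$. A sequence $(Y_j)$ is *$L$-local* if one measurable function gives $Y_j$ from $(b_{j+i},\omega_{j+i})_{|i|\le L}$ and from $j$ modulo a period of at most $L$. Its *density* is the average of $\mathbb EY_j$ over a period.

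An *$(L,w)$-predictor* has a list of at most $2^w$ binary $L$-local sequences, which may depend on $m$ and on the law. It outputs a basis $B_0$ such that, w.h.p., the indicator of $u_j\in B_0$ agrees with one listed sequence for $L<j\le m-L$. It may choose that sequence after seeing the whole LP. A *fixed start* is a basis $B(S)$ given in this way by a single sequence that does not depend on $m$.

An $L$-layer message-passing network without absolute positions produces $L$-local scores, whatever its width and training. The $w$ bits account for normalizing constants, pooled embeddings, the states of a global node and the action of a policy. A fixed network in finite precision has $L,w=O(1)$. The sequential decoder of Parker et al. fits the model too.

**Proposition 1 (The triangular crash is local).** *Suppose the scores are $L$-local for each value of a $w$-bit message, and the rows and columns are indexed in uniformly random order. Then Algorithm 1 of Parker et al. gives an $(O(L(w+\log m)),w)$-predictor.*

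### 3.2 The exact trade-off

**Theorem 1 (The frontier between pivots and work).** *Assume (H) and fix $\delta>0$.*

*(a) Let $L(w+\log m)=o(n)$, and let the start of an $(L,w)$-predictor have $D$ columns outside $B^\star$. Then w.h.p. every dual path from it satisfies*
$$\frac KQ+\frac Nm\ \ge\ \frac KQ+\frac Dm\ \ge\ \pi-\delta .$$

*(b) From a fixed start whose structural columns have density $\beta<1$, DSE has $K/Q\to1-\beta$ in probability. The cold start has work $K_0\sim Q$ and pivot count $N_0\sim(1-\pi)m$.*

*(c) For every $\theta\in[0,\pi]$ there is a fixed start from which DSE has, w.h.p., $N/m\le\theta+\delta$ and $K/Q\le\pi-\theta+\delta$.*

**Corollary 1 (Almost all pivots, almost no work).** *In the setting of (a), w.h.p. the share of work saved satisfies*
$$1-K/K_0\le(1-\pi)(1+N/N_0)+\delta .$$
*If $\mu\ge0.996$, then w.h.p. a path with $N\le N_0$ saves less than 1% of the work, although a suitable fixed start saves 99% of the pivots.*

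Part (b) says that the share of work saved equals the share of structural columns in the start, whether or not they are correct. The starts in (c) take an accurate prediction and add structural columns at random. Thus the quantity that Parker et al. control with their score shift, the number of structural columns, is enough to trace the whole frontier.

**Proposition 2 (The hypotheses are needed).**

*(a) Replace the tail condition in (H) by $\mathbb Eb_1^2<\infty$. For every $\delta>0$, DSE has $\mathbb EK\le\delta m$ from some fixed start.*

*(b) Under (H), if $L/n\to\infty$, some $(L,0)$-predictor outputs $B^\star$ w.h.p.*

## 4 The cheapest local start ignores the data

By Theorem 1, a predictor with $K=o(Q)$ must put a wrong structural column in almost every row where $B^\star$ has a slack. A predictor trained only on cost may accept this. The next result gives the most it can gain. Let
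$$s=\big\lfloor\min\{n^{1/3},\ n/\sqrt m\}\big\rfloor .$$
The *periodic start* has a slack in each row $j\equiv m+1\pmod s$ and a structural column in every other row. It is an $(s,0)$-predictor.

**Theorem 2 (The largest speed-up).** *Assume (H) and use DSE.*

*(a) If $L\le n^{1/3}$ and $w=o(n^{1/3})$, every $(L,w)$-predictor with dual-feasible output has $K=\Omega_P(n^2/s)$.*

*(b) The periodic start has $K=O_P(n^2/s)$.*

*The least work therefore has order $m^{5/(3\alpha)}$ for $\alpha\le4/3$ and $m^{1/2+1/\alpha}$ for $\alpha\ge4/3$.*

The two theorems give the following asymptotic comparison under DSE.

| Start | Overlap with $B^\star$ | Pivots per row | Work $K$ |
|---|---|---|---|
| Cold | $\pi$ | $1-\pi$ | $Q$ |
| Accurate, fixed radius | at least $1-\delta$ | at most $\delta$ | $(\pi\pm\delta)Q$ |
| Periodic | $1-\pi$ | at least $\pi$ | $\Theta_P(Q/s)$ |

Three costs explain the value of $s$. Suppose the start has a slack every $k$ rows.

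1. Repairing the stretch in front of a large demand costs about $n^2/k$.
2. Deleting the wrong columns elsewhere costs about $mk$.
3. Near the end of the stretch, the score of the repair falls below $k$. DSE then deletes about $\sqrt{nk}$ *correct* columns, and later restores each at a cost of order $n$.

The sum $n^2/k+mk+n^{3/2}\sqrt k$ has its smallest order at $k=s$.

## 5 Limitations and conclusion

**Limitations.**

- **Cost model.** We count nonzeros and report no timings. A cost per pivot that is linear in $m$ would change the comparison. Omitting $B^{-1}\rho$, as Devex does, halves the lower bound on $K$ in Theorem 1(a).
- **Algorithms.** Theorem 1(a) does not cover a primal phase 1 or a dual phase 1 on an auxiliary problem. Theorem 2 is specific to DSE from dual-feasible starts.
- **Predictors.** Absolute positions, unrestricted global attention and pooling in unbounded precision lie outside the model.
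- **Instances.** One sequential pass solves the chain LP, so the bounds are limits of local prediction followed by the dual simplex.

**Conclusion.** On a path LP with independent heavy-tailed data, the gap between iterations saved and work saved cannot be trained away within the class of local predictors. Accuracy removes the cheap pivots, and the expensive ones are removed only by admitting wrong columns. For DSE from dual-feasible starts, the best local predictor beats a data-independent start by at most a constant factor.

## A Proofs

Constants $c,C>0$ depend only on the law of $b_1$ unless subscripted. Error terms involving random quantities are meant in probability. Write $b[i,k]=b_i+\dots+b_k$, and call $H(j)=b[j,m]$ the *height* of $j$, with $H(m+1)=0$. Heights are almost surely distinct.

### A.1 Bases, legal pivots and their cost

The LP is a flow problem on nodes $0,\dots,m$, with demand $b_j$ at node $j\ge1$. Its arcs are $u_j:(j-1)\to j$ for $j\le m$, $u_{m+1}:m\to0$ and $v_j:j\to0$. Bases are spanning trees.

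Removing a basic arc separates an interval $I$ of nodes from node 0. The vector $\rho$ is then $\pm\mathbf 1_I$. The arc's value is the demand of $I$ if it points into $I$, and minus that demand otherwise. The columns with a negative tableau entry are the arcs that cross this cut in the opposite direction.

Feasibility forces $u_j\ge b[j,k]$, so the optimum is $u_j^\star=\max\{0,\max_{j\le k\le m}b[j,k]\}$. Call $j$ *busy* if $u_j^\star>0$ and *idle* otherwise. With $S^\star$ the set of busy rows, $B^\star=B(S^\star)$ is unique and nondegenerate. Every primal-feasible basis contains $u_j$ for every busy $j$. The ergodic theorem gives $(\pi+o(1))m$ idle rows. Since $v_j^\star\le1$ and $\sum_jv_j^\star\ge-b[1,m]$, we have $\pi\ge\mu$.

The dual constraints are $0\le\lambda_j\le\lambda_{j-1}+1$, with $\lambda_0=0$, and $\lambda_m\ge-1$. At a feasible point the last is not tight, and at most one of the two for each $j$ is tight. So the dual-feasible bases are exactly the $B(S)$.

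At $B(S)$, call the rows outside $S$, together with $m+1$, *gaps*. Let $g(j)$ be the first gap after $j$. Let $h(j)$ be the last gap before $j$, or 1 if there is none. Put
$$x_j=H(j)-H(g(j)).$$
The basic variable of row $j$ is $u_j=x_j$ or $v_j=-x_j$. If it is negative, its score is $x_j^2/(g(j)-j)$. Writing $g=g(j)$ and $h=h(j)$, the ratio test allows two kinds of pivot.

- **Insertion** ($j\notin S$, $x_j>0$). Only $u_j$ can enter. The three solve vectors have $g-j$, $j-h+1$ and $g-j$ nonzeros.
- **Deletion** ($j\in S$, $x_j<0$). The candidates $v_j,\dots,v_{g-1},u_g$ have increasing reduced costs, so $v_j$ enters. The counts are $g-j$, $j-h+1$ and $g-h$.

In both cases
$$2(g-j)\le\text{cost}\le2(g-h)+1. \tag{1}$$
We call $[h,g-1]$ the *span* of the pivot.

**Lemma 1 (Monotonicity).** *Under these pivots $H(g(j))$ never increases, so $x_j$ never decreases. A row is therefore deleted at most once, and never after an insertion.*

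*Suppose $x_j\ge-d$ for all $j$ at the start, as holds if $g(j)-j\le d$ for all $j$. Then every deletion has score at most $d$, and every span has sum at least $-d$.*

*Proof.* An insertion at $i$ can change $g(j)$ only from $i$ to $g(i)$, which is lower because $x_i>0$. A deletion at $i$ can change it only from $g(i)$ to $i$, which is lower because $x_i<0$.

If $x_j<0$, then $|x_j|\le\min\{d,g(j)-j\}$, which bounds the score. The sum over a span is $x_h$ for a deletion. For an insertion it is $x_h+x_j$, or $x_j$ if $j=1$. ∎

### A.2 A lower bound for every dual path

**Lemma 2.** *Let $B_0$ be any basis and $t$ any row. Let $G\subseteq[2,t]$ be a set of rows $j$ with*
$$u_j\notin B_0,\qquad b[j,k]<0\ \ (j\le k<t),\qquad b[j,t]>0 .$$
*On every dual path from $B_0$, all but two of the rows $j\in G$ can be assigned distinct pivots of cost at least $2(t-j)$. Each of these pivots removes a slack $v_p$ with $j\le p<t$.*

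*Proof.* Removing node 0 splits the tree into intervals, which we call components. Each $j\in G$ is the left end of a component. Unless $j=\max G$, that component lies in $[j,t-1]$, so it is attached to node 0 by a slack $v_p$.

All rows of $[\min G,t]$ are busy, so a primal-feasible basis has at most one slack in that range. Hence all but one of these slacks leave no later than the pivot that reaches feasibility.

Fix such a $j$ and $p$, and follow the component of $p$ until $v_p$ first leaves. Its left end $a$ can change in two ways.

- It loses a prefix $[a,i-1]$. The leaving arc is $u_i$, with value $-b[a,i-1]<0$. So $H(i)<H(a)$.
- It gains an interval $I=[i,a-1]$. The entering arc $u_a$ points out of $I$, so the leaving arc points into $I$ and has value $b[i,a-1]<0$. Again $H(i)<H(a)$.

Thus $H(a)\le H(j)$ throughout. When $v_p$ leaves, the component $[a,e]$ has positive demand, so $H(e+1)<H(a)\le H(j)$. Every position in $(j,t]$ is higher than $j$, and $a\le p\le e$. It follows that $a\le j$ and $e\ge t$. Both $\rho$ and $B^{-1}\rho$ have $e-a+1>t-j$ nonzeros. ∎

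### A.3 Probabilistic estimates

**Long intervals.** We use two classical results on the maximum $M$ of a random walk that starts at 0 and has i.i.d. steps $X$ of mean $-a<0$.

- $\mathbb EM\le\operatorname{Var}X/(2a)$ (Kingman, 1962).
- If $\mathbb P(X>y)\sim c_0y^{-\alpha}$, then $\mathbb P(M>y)\sim c_0y^{1-\alpha}/(a(\alpha-1))$ (Veraverbeke, 1977).

Let $U_j$ be the positive part of the largest sum of $b_i+\mu/2$ over an interval containing $j$. Define $U_j^y$ in the same way from $\min\{b_i,y\}$. Each is at most $|b_j|+\mu/2$ plus two random-walk maxima, so for $y\ge1$
$$\mathbb P(U_j>y)\le Cy^{1-\alpha},\qquad \mathbb EU_j^y\le Cy^{2-\alpha}. \tag{2}$$
An interval that contains $j$ and has sum at least $-d$ has length at most $2(U_j+d)/\mu$. In the setting of Lemma 1 with $d\ge1$, a pivot at $j$ whose span has no entry above $y$ therefore satisfies
$$\text{cost}\le C(U_j^y+d). \tag{3}$$

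**Spikes.** Fix $\varepsilon\in(0,1)$, and call a row $t$ a *spike* if $b_t>\varepsilon n$. The expected number of spikes tends to $c_0\varepsilon^{-\alpha}$, and the probability that there is none tends to $\exp(-c_0\varepsilon^{-\alpha})$. A union bound shows that $\max_jb_j=O_P(n)$. It also shows that w.h.p. the spikes are at least $\sqrt{nm}$ from each other and from both ends. The other rows contribute at most $C\varepsilon^{2-\alpha}n^2$ to $Q$ in expectation. In particular, $Q=\Theta_P(n^2)$.

Since the expected number of spikes is bounded, we have a *transfer principle*. If an event attached to $t$ fails with conditional probability $o(1)$ given $b_t$, uniformly over $t$ and $b_t>\varepsilon n$, then w.h.p. it holds at every spike.

Markov's inequality gives a second form. Suppose a property of a row $j<t$ depends only on $b_j,\dots,b_{t-1}$ and has probability $o(1)$ uniformly. Then only $o(n)$ rows within distance $O(n)$ of a spike $t$ have it.

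By transfer and the strong law, at every spike and uniformly in $k\ge1$,
$$|b[t-k,t-1]+\mu k|+|b[t+1,t+k]+\mu k|=o(k+n). \tag{4}$$
Define the *wake* of $t$ by $J_t=\{j:0\le t-j\le(1-\varepsilon)b_t/\mu\}$. W.h.p. the wakes are disjoint, and (4) gives $b[j,t]\ge\varepsilon^2n/2$ on $J_t$. The bound on the other rows gives
$$\textstyle\sum_t|J_t|^2/Q\to1\quad\text{in probability, as }m\to\infty\text{ and then }\varepsilon\to0. \tag{5}$$

**Lemma 3 (Equidistribution).** *Take $2^w$ binary $L$-local sequences, and let $L(w+\log m)=o(k)$. The average of each sequence over each interval in $[1,m]$ of length at least $k$ equals its density up to a uniform $o(1)$.*

*Proof.* Within a residue class modulo $2L+1$ the terms are independent. By Hoeffding's inequality, the probability that some average deviates from its mean by more than $\eta$ is at most
$$2^{w+1}m^2(2L+1)\exp\big(-2\eta^2\lfloor k/(2L+1)\rfloor\big)\to0 .$$
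Each mean is within $O(L/k)$ of the density. ∎

If $L(w+\log m)=o(n)$, we can take $k=o(n)$. Each of these sequences $Y$, with density $q$, then satisfies
$$\sum_{j\in J_t}2(t-j)Y_j=q|J_t|^2+o(n^2). \tag{6}$$

### A.4 Proof of Theorem 1 and Corollary 1

**Part (a).** By enlarging $L$ slowly, assume $L\to\infty$. Let $Z_j$ indicate that $b[j,k]<0$ for all $j\le k\le j+L$, so that $\mathbb EZ_j\to\pi$. Apply Lemma 3 to the sequences $Z_j(1-Y_j)$, where $Y$ ranges over the predictor's list. Let $q$ be the density for the sequence the predictor selects.

Every idle row $j\le m-L$ has $Z_j=1$. So at most $(q+o(1))m$ idle rows have $u_j\notin B_0$, and
$$D/m\ge\pi-q-o(1).$$

Now fix a spike $t$. The second form of transfer shows that all but $o(n)$ rows of $J_t$ with $Z_j=1$ have $b[j,k]<0$ for every $j\le k<t$. Lemma 2 and (6) give pivots of total cost at least $q|J_t|^2-o(n^2)$. Different wakes give different pivots, because the leaving slacks differ. By (5), $K/Q\ge q-o(1)$.

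Add the two bounds. Finally $N\ge D$, since each pivot removes one column.

**Part (b).** The gaps of a fixed start form a finitely dependent sequence of positive density. So Lemma 1 applies w.h.p. with $d=O(\log m)$. By (4), an interval with sum at least $-d$ has length $o(n)$ if it avoids the spike $t$ and has an endpoint within $O(n)$ of it. In particular, $g(t)=t+o(n)$ at all times.

*Pivots in wakes.* Suppose $J_t$ contains a gap, and let $j$ be its last one. Then
$$x_j=b[j,t]+b[t+1,g(t)-1]\ge\varepsilon^2n/2-d,\qquad g(j)-j=O_P(n).$$
So w.h.p. its score exceeds $\sqrt n>d$. No deletion therefore occurs until all wakes are free of gaps, and from then on $x_j>0$ throughout the wakes. The pivots in $J_t$ are thus one insertion per initial gap, each with score above $\sqrt n$.

For such an insertion, $j-h(j)=o(n)$ and $g(j)\le g(t)$. By (1) it costs at most $2(t-j)+o(n)$. It costs at least $2(t-j)$ unless $g(j)\le t$. In that case its score forces $b[j,k]>n^{1/4}$ for some $k<t$, which by transfer holds for only $o(n)$ rows. By (6), the pivots in $J_t$ cost $(1-\beta)|J_t|^2+o(n^2)$.

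*Other pivots.* Each row is pivoted at most twice. By (2) and (3), the pivots whose span contains no spike have total cost bounded by a variable of mean $C\varepsilon^{2-\alpha}n^2+O(m\log m)$.

If the span contains a spike $t$, then (4) bounds its length by $b_t/\mu+o(n)$. The pivot row lies either in $(t,g(t)]$ or among the $\varepsilon b_t/\mu+o(n)$ rows preceding $J_t$. These pivots cost at most $C\varepsilon b_t^2+o(n^2)$.

Letting $\varepsilon\to0$ and using (5) gives $K/Q\to1-\beta$. From the cold start there are no deletions, so $N_0=|S^\star|$.

**Part (c).** Let $S_r\subseteq S^\star$ be the set of rows $j$ with $b[j,k]>0$ for some $j\le k\le\min\{j+r,m\}$. Its complement has density $\pi_r$, and $\pi_r\downarrow\pi$. Form $S$ by adding every other row independently with probability $\phi<1$. By (b), $K/Q\to(1-\phi)\pi_r$.

We claim that DSE never deletes a row of $S_r$. Suppose $j$ is the first one deleted, and take the least $k$ with $b[j,k]>0$. Every $i\in(j,k]$ has $b[i,k]>0$, so it lies in $S_r$ and is not a gap. Since $x_j<0$, position $k+1$ is not a gap either. But then $x_{k+1}=x_j-b[j,k]<x_j$, and row $k+1$ has a smaller $\|\rho\|_2$. Its score is larger, a contradiction.

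Idle rows are never inserted. Hence
$$N\le|S\setminus S^\star|+2|S^\star\setminus S_r|=\big(\phi\pi+2(\pi_r-\pi)+o(1)\big)m .$$
Take $r$ large and $\phi$ close to $\theta/\pi$. ∎

Corollary 1 follows by substituting $K_0\sim Q$ and $N_0\sim(1-\pi)m$ in (a), and using $\pi\ge\mu$ and (c) with $\theta=0$.

### A.5 The lower bound in Theorem 2

Put $\bar\mu=3\mu/4$. Call $z$ *steep to $t$* if $H(i)-H(z)\ge\bar\mu(i-z)$ for all $z<i\le t$. The steps $b_i+\bar\mu$ have negative mean. So at least $(\pi'-o(1))m$ rows are steep to $m+1$, for a constant $\pi'>0$.

**Lemma 4.** *W.h.p. the following holds at every $B(S)$. If $z\in S$ is steep to $g(z)$ and $g(z)-z\ge s$, then its score is at least $\bar\mu^2(g(z)-z)$ and exceeds that of every infeasible row in $(z,g(z))$.*

*Proof.* The first claim is immediate. For an infeasible row $j\in(z,g(z))$, put $k=g(z)-j$ and $e=j-z$. Then $|x_z|\ge|x_j|+\bar\mu e$. If $|x_j|<2\bar\mu k$, we get
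$$x_z^2\ge x_j^2+2\bar\mu e|x_j|>x_j^2(k+e)/k,$$
so $z$ has the larger score.

Since $b_i\ge-1$ and $2\bar\mu>\mu$, Chernoff's bound shows that w.h.p. no interval of length $k>C\log m$ has sum at most $-2\bar\mu k$. In the remaining case, the score of $j$ is thus at most $k\le C\log m<\bar\mu^2s$. ∎

Let $s'=\lceil n^{2/3}\rceil$. For $k\in\{s,s'\}$, call $j$ *$k$-covered* if the start has a gap in $[j,j+k)$. For each listed sequence this property is $(L+k)$-local. Let $q(k)$ be its density for the selected sequence. Lemma 3 applies at a scale $o(n^{2/3})$ for $k=s$, and at a scale $o(n)$ for $k=s'$.

Fix a constant $\theta_0\in(0,\pi'/2)$, to be restricted further in Case 3. Work on the event that a spike $t$ exists, whose limiting probability tends to 1 as $\varepsilon\to0$. We show that $K\ge c_\varepsilon n^2/s$ in three exhaustive cases.

**Case 1: $q(s)\ge\theta_0$.** All rows of $[t-\varepsilon n,t]$ are busy. Call a row $j\in[t-\varepsilon n,t-\varepsilon n/2]$ *regular* if every position in $[j+2s,t]$ is higher than every position in $[j,j+s)$. By the strong law and transfer, all but $o(n)$ of these rows are regular. So at least $c\varepsilon n$ are both regular and $s$-covered.

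For such a row, $g(j-1)$ starts in $[j,j+s)$ and ends beyond $t$. By Lemma 1 it never lies in $[j+2s,t]$. Some pivot therefore inserts a row $i\in[j,j+2s)$ with $g(i)>t$, at a cost of at least $\varepsilon n/2$. One pivot serves at most $2s$ rows $j$, so $K\ge c\varepsilon^2n^2/s$.

**Case 2: $q(s')<\theta_0$, or $q(s)<\theta_0$ and $\alpha\ge4/3$.** Take $k=s'$ or $k=s$, respectively. In both cases $mk\ge cn^2/s$.

At least $cm$ rows $z$ are steep to $m+1$ and not $k$-covered. Each is idle and belongs to $S$, so it must be deleted. Until then, Lemma 4 prevents $g(z)$ from decreasing. Each such deletion costs at least $2k$, so $K\ge cmk$.

**Case 3: $q(s)<\theta_0\le q(s')$ and $\alpha<4/3$.** Here $s=\lfloor n^{1/3}\rfloor$. Since $q(s')\ge\theta_0$, consecutive gaps of the start are $o(n)$ apart, and Lemma 1 applies with $d=o(n)$. Put $y=\bar\mu\sqrt{\varepsilon ns}/8$, which has order $n^{2/3}$, and
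$$T=\{z<t:\ z\text{ is steep to }t,\ \ 0<b[z,t]\le y\}.$$

*Many rows of $T$ are not $s$-covered.* Read leftwards from $t$, the rows steep to $t$ are the descending ladder epochs of the walk with steps $b_i+\bar\mu$. The drops in height between successive epochs are i.i.d. and independent of $b_t$. Each drop $X$ is at least $\bar\mu$ and at most the number of steps between the two epochs, so $\mathbb EX<\infty$.

The set $T$ corresponds to the partial sums of the drops that lie in $[b_t-y,b_t)$. A unit interval contains a bounded number of partial sums. So the probability of overshooting any given level by more than $x$ is at most $C\sum_{i\ge0}\mathbb P(X>x+i)$, which tends to 0 as $x\to\infty$. The law of large numbers and transfer now give $|T|\ge y/(2\mathbb EX)$ w.h.p.

By steepness, $T$ lies in an interval of length $y/\bar\mu+1$. Choose $\theta_0\le\bar\mu/(8\mathbb EX)$. By Lemma 3, at least $y/(4\mathbb EX)$ rows of $T$ are then not $s$-covered.

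*Each such row $z$ is deleted.* We have $t-z\ge b_t-y\ge\varepsilon n/2$, so initially $z+s\le g(z)\le t$. All rows of $[z,t]$ are busy, so finally $g(z)>t$.

Suppose $z$ is never deleted. Consider the first insertion at $i=g(z)\le t$ with $g(i)>t$, and put $k=i-z$. Lemma 4 gives $k\ge s$, and $-d\le x_z\le-\bar\mu k$ gives $k=o(n)$. Hence $g(i)-i\ge\varepsilon n/4$. By transfer, every sum $b[t+1,e]$ is at most $y$, so
$$0<x_i=b[z,t]-b[z,i-1]+b[t+1,g(i)-1]\le k+2y .$$
The score of $i$ is therefore at most
$$\frac{8k^2+32y^2}{\varepsilon n}=o(k)+\frac{\bar\mu^2s}{2}<\bar\mu^2k .$$
This is less than the score of $z$, a contradiction.

So $z$ is deleted and, being busy, is later inserted. The insertion needs $x_z>0$, which by steepness requires $g(z)>t$. It costs at least $\varepsilon n$. Thus $K\ge c\varepsilon ny\ge c_\varepsilon n^{5/3}$, as required. ∎

### A.6 The upper bound in Theorem 2

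Lemma 1 applies to the periodic start with $d=s$. The definition of $s$ gives $ms\le n^2/s$ and $n^{3/2}\sqrt s\le n^2/s$. Let $\Lambda$ be a large constant.

**First stage.** This stage lasts until no score exceeds $s$, so it consists of insertions at initial gaps. On the event $\max_jb_j\le\Lambda n$, (2) and (3) bound its cost by a variable of mean
$$C_\Lambda(m/s)(n^{2-\alpha}+s)=O(n^2/s).$$

The outcome of the stage does not depend on the order of the insertions. Indeed, if two infeasible gaps have scores above $s$, inserting one leaves the other with a score above $s$. The only case to check is that of neighboring gaps, with values $x,x'>0$ and lengths $k,k'$, and there
$$(x+x')^2>x^2+x'^2>s(k+k').$$
Any two available insertions thus commute, and the diamond lemma gives a unique outcome.

We may therefore compute the outcome from right to left. The surviving gaps are $a_0=m+1$ and $a_i=a_{i-1}-\ell_i$, where $\ell_i$ is the least positive multiple of $s$ with
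$$\sigma_i:=b[a_{i-1}-\ell_i,\,a_{i-1}-1]\le\sqrt{s\ell_i}.$$
Call $[a_i,a_{i-1}-1]$ *piece* $i$, and continue the construction past row 1. At most $\lceil m/s\rceil$ pieces meet the LP.

The pairs $(\ell_i,\sigma_i)$ are i.i.d., with $-s\le\sigma_i\le\sqrt{s\ell_i}$. Wald's identity, applied first to truncated stopping times, gives
$$\mathbb E\ell_i\le s/\mu,\qquad\mathbb E\sigma_i\le-\mu s,\qquad\mathbb E\sigma_i^2\le s^2/\mu. \tag{7}$$

The piece containing a position $j$ has length at most $2(U_j+s)/\mu$. The long-run share of positions in pieces longer than $y$ is $\mathbb E[\ell_1;\ell_1>y]/\mathbb E\ell_1$. By (2) and (7),
$$\mathbb P(\ell_1>y)\le Csy^{-\alpha}\qquad(y\ge4s/\mu). \tag{8}$$

**Second stage.** For a position $e$, let $\hat e$ be the first surviving gap at or after $e$. When the first stage ends, every inserted row $i$ has $x_i>s$. A row $j\in S$ with $\hat j-j>s$ has an inserted row fewer than $s$ steps to its right, or is itself inserted, so $x_j>0$. Every later pivot thus has $\hat j-j\le s$. At most $2(s+1)$ pivots share a value of $\hat j$.

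A position $e$ that is a gap during the second stage either survived the first stage or had $-s\le x_e<0$ at its end. In both cases
$$\hat e-e\le s,\qquad H(\hat e)-s\le H(e)\le H(\hat e).$$

Pivots with $h=1$ have spans of length at most $2(U_1+s)/\mu$, and cost $O_P(s^2)$ in total. For any other pivot, $h$ and $g$ are both gaps. Hence
$$\hat h\le\hat j\le\hat g,\qquad H(\hat h)-H(\hat g)\ge-2s,\qquad g-h\le\hat g-\hat h+s .$$
Its cost is at most $2s+1$ plus twice the total length of a run of consecutive pieces. This run has sum at least $-2s$, and $\hat j$ is one of its piece boundaries.

Let $\nu_k$ be the largest number of pieces in a run that contains piece $k$ and has sum at least $-2s$. Piece $k$ is charged for at most $2\nu_k$ values of $\hat j$. So the second stage costs at most
$$O_P(ms)+Cs\sum_{k\le\lceil m/s\rceil}\ell_k\nu_k. \tag{9}$$

The quantity $\mu\nu_k/2$ is at most 2 plus the largest sum of $\sigma_i/s+\mu/2$ over a run containing piece $k$. By (7), these terms have mean at most $-\mu/2$ and variance at most $1/\mu$. Kingman's bound on both sides of piece $k$ gives
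$$\mathbb E[\nu_k\mid\ell_k,\sigma_k]\le C\sqrt{\ell_k/s}.$$

By (8), all $\ell_k$ in (9) are at most $\Lambda n$, except with probability $C\Lambda^{-\alpha}$. Moreover,
$$\mathbb E[\ell_1^{3/2};\ell_1\le\Lambda n]\le Cs^{3/2}+Cs\int_s^{\Lambda n}y^{1/2-\alpha}\,dy\le C_\Lambda\big(s^{3/2}+sn^{3/2-\alpha}\big).$$
For $\alpha\ge3/2$ the last step uses $\log n=O(\sqrt s)$. The second term of (9), restricted to $\ell_k\le\Lambda n$, therefore has mean at most
$$C_\Lambda\big(ms+n^{3/2}\sqrt s\big)=O(n^2/s).$$
Markov's inequality, with $\Lambda$ arbitrarily large, completes the proof. ∎

### A.7 Proof of Propositions 1 and 2

**Proposition 1.** We use the increasing-chain argument of Nguyen & Onak (2008). Realize the random indexing by independent continuous labels included in the $\omega_j$, and fix the message.

The crash scans the pairs $(u_j,i)$, with $i\in\{j-1,j\}$, in decreasing priority. The priority consists of the gain and the tie-breakers, so it is determined within distance $L+1$ of $j$. A pair with positive gain is accepted unless an earlier accepted pair has removed it. Such a pair belongs to column $j-1$, $j$ or $j+1$.

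Let $\Delta=O(L)$ be a multiple of the period larger than $2L+2$. Running the crash only on the columns within distance $k\Delta$ of $j$ decides $u_j$ correctly, unless a chain of pairs in equal or adjacent columns, with increasing priorities, reaches that distance.

Such a chain visits $j+\Delta,\dots,j+k\Delta$ in order, or the corresponding columns on the left. At least $k/2$ of these visits use the same type of pair. Priorities of one type at these columns are i.i.d. and have no ties. A chain therefore exists with probability at most $4\cdot2^k/\lceil k/2\rceil!$. For $k=\lceil C(w+\log m)\rceil$ this is at most $2^{-w}m^{-2}$. A union bound over messages and columns finishes the proof. ∎

**Proposition 2(a).** Use the start $B(S_r)$ of A.4. For $j\in S_r$, take the least $k$ with $b[j,k]>0$, so that $(j,k]\subseteq S_r$. Then $x_j=b[j,k]$ if $k+1$ is a gap, and $x_j=b[j,k]+x_{k+1}$ otherwise. Downward induction gives $x_j>0$ on $S_r$, and hence $x_j\ge-1$ everywhere.

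By Lemma 1, the only pivots are insertions at $S^\star\setminus S_r$, and the one at $j$ costs at most $C(U_j+1)$. Kingman's bound gives $\mathbb EU_j<\infty$, and $\mathbb P(j\in S^\star\setminus S_r)\le\pi_r-\pi$. So $\mathbb EK/m\to0$ as $r\to\infty$, uniformly in $m$.

**Proposition 2(b).** Suppose $\max_jb_j\le\Lambda n$. An interval of length $\ell$ with positive sum has $U_j^{\Lambda n}\ge\mu\ell/2$ at each of its rows. By (2),
$$\ell^2\le C\sum_{j\le m}U_j^{\Lambda n}=O_P(n^2).$$
If $L/n\to\infty$, it follows that $S_L=S^\star$ w.h.p. ∎
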